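\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\obj}{\mathrm{OBJ}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\VA}{\textsf{VarAlloc}}
\newcommand{\CVA}{\textsf{CorrVarAlloc}}
\newcommand{\GVA}{\textsf{GraphVarAlloc}}
\newcommand{\CGVA}{\textsf{CorrGraphVarAlloc}}

\title{Allocating Variance to High Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ Gaussian variables with arbitrary means, we want to divide one unit of variance among them so that their expected maximum is as large as possible. Paes Leme, Stein, Teng and Worah reach additive error $\eps$ in time $n^{\tilde O(1/\eps^2)}$, by showing that $\tilde O(1/\eps^2)$ variables suffice. We improve both bounds:
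\begin{itemize}
\item For independent variables, the $O(\log(1/\eps))$ largest means suffice, and this is tight. The running time drops to $O(n)+(1/\eps)^{O(\log\log(1/\eps))}$.
\item For correlated variables, an \emph{exact} optimum is supported on fewer than $200$ variables, whatever the means. The running time drops to $O(n)+\mathrm{polylog}(1/\eps)$, so the problem has an FPTAS.
\item For a sum of maxima over $m$ subsets, $O(m^3\log^2(m/\eps))$ variables suffice in both models. This gives an approximation scheme that is fixed-parameter tractable in $m$ and quasi-polynomial in $1/\eps$.
\end{itemize}
\end{abstract}

\section{Introduction}

A prediction system can often be made more accurate on some inputs at the price of being less accurate on others. Paes Leme, Stein, Teng and Worah~\cite{PSTW} model this trade-off by a budget of variance that is shared among Gaussian variables, with the expected maximum as the reward. The resulting optimization problem is not concave. They nevertheless give a polynomial-time approximation scheme (PTAS), for independent and for correlated variables.

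Their schemes try every set of about $1/\eps^2$ variables, so the polynomial time bound applies only to constant $\eps$. In this paper we ask how many variables really matter, and how expensive high accuracy really is. The answers come from studying the probability that each variable attains the maximum. At an optimum these probabilities decay geometrically, and with correlations they vanish after a constant number of terms.

Subsection~\ref{s:form} defines the problems. Subsections~\ref{s:alg} and~\ref{s:prop} state the algorithmic and the structural theorems, and Subsections~\ref{s:app} and~\ref{s:rel} cover applications and earlier work. Section~\ref{s:over} explains the arguments and proves the splitting lemma on which they all rest. The other proofs are in the appendices.

\subsection{Problem formulation}\label{s:form}

The input consists of means $\mu_1,\dots,\mu_n\in\R$ and nonempty sets $S_1,\dots,S_m\subseteq[n]$. We assume that some set has at least two elements, since otherwise all allocations are equally good. For $X\sim\mathcal N(\mu,\Sigma)$, let
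\[
\obj=\E\sum_{j=1}^m\max_{i\in S_j}X_i,\qquad
\opt=\max\{\obj:\ \Sigma\succeq0,\ \operatorname{tr}\Sigma=1\}.
\]
We keep the problem names of~\cite{PSTW}.

\medskip\noindent\emph{One set:} Here $m=1$ and $S_1=[n]$. In \VA\ the matrix $\Sigma$ must be diagonal, and in \CVA\ it is unrestricted.

\medskip\noindent\emph{Several sets:} Here the sets are arbitrary. In \GVA\ the matrix $\Sigma$ must be diagonal, and in \CGVA\ it is unrestricted.

\medskip
In the analysis we number the variables so that $\mu_1\ge\dots\ge\mu_n$; the input need not be sorted. We write
\[
X_i=\mu_i+\xi_i,\qquad \xi_i=\ip{a_i}{g},\qquad \|a\|^2=\sum_i|a_i|^2=\operatorname{tr}\Sigma,
\]
where $g$ is a standard Gaussian vector in $\R^d$ for some $d\ge n$. In the independent model, $a_i=\sigma_ie_i$.

We call $a$ an \emph{allocation} whenever $\|a\|\le1$. This does not change $\opt$: unused variance can be added to $X_1$ as independent noise, and by Jensen's inequality this does not decrease $\obj$. All our algorithms end with that step. Since $\E\max_i|\ip{a_i-b_i}{g}|\le\|a-b\|$, we have
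\begin{equation}\label{e:lip}
|\obj(a)-\obj(b)|\le m\|a-b\|.
\end{equation}
Throughout, $Z$ is a standard normal variable with density $\phi$ and distribution function $\Phi$.

\subsection{Algorithmic results}\label{s:alg}

Let the means be rational and let $0<\eps<1/10$. Our algorithms are deterministic and list the nonzero entries of a rational matrix $\Sigma$ of trace one. In the first two theorems, the term $O(n)$ counts comparisons, subtractions and roundings of input means. The other term counts bit operations.

\begin{theorem}\label{t:ind}
For \VA, a variance vector with $\obj\ge\opt-\eps$ can be computed in time $O(n)+(1/\eps)^{O(\log\log(1/\eps))}$.
\end{theorem}

\begin{theorem}\label{t:cor}
For \CVA, a covariance matrix with $\obj\ge\opt-\eps$ can be computed in time $O(n)+(\log(1/\eps))^{O(1)}$.
\end{theorem}

\begin{theorem}\label{t:multi}
For \GVA\ and \CGVA, a solution with $\obj\ge\opt-\eps$ and with $O(m^3\log^2(m/\eps))$ positive variances can be computed in time $\exp(O(m^6\log^5(m/\eps)))$ times a polynomial in the input length.
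\end{theorem}

Theorems~\ref{t:ind} and~\ref{t:cor} strengthen Theorems~1.1 and~1.2 of~\cite{PSTW}. The error reachable in polynomial time falls from any constant to $n^{-1/\log\log n}$ for \VA, and to $2^{-\mathrm{poly}(n)}$ for \CVA. If the means are nonnegative then $\opt\ge\E Z_+=1/\sqrt{2\pi}$, so all the guarantees are also multiplicative. In that case Theorem~\ref{t:multi} replaces the $O(\log n)$ ratio of~\cite{PSTW} by $1+o(1)$ whenever $m\le(\log n)^{1/7}$.

The bound in Theorem~\ref{t:ind} is slightly superpolynomial in $1/\eps$, and we leave open whether \VA\ has an FPTAS. The exponent in Theorem~\ref{t:cor} is an absolute constant, but a very large one.

\subsection{Properties of optimal solutions}\label{s:prop}

For one set, let $\opt_K$ be the optimum of the instance that keeps only the $K$ largest means.

\begin{theorem}\label{t:indstruct}
The following hold for \VA.
\begin{enumerate}
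\item[(a)] In some optimal allocation, the $\ell$th largest standard deviation is at most $6e^{-\ell/26}$ for every $\ell$.
\item[(b)] $\opt-\opt_K\le2e^{-K/51}$ for $2\le K\le n$.
\item[(c)] If all means are zero and $n\ge K+2$, then every allocation with at most $K$ positive variances has $\obj\le\opt-4^{-K}/(4\pi)$.
\end{enumerate}
\end{theorem}

So in the worst case, $\Theta(\log(1/\eps))$ independent variables are needed for error $\eps$. With correlations the dependence on $\eps$ disappears.

\begin{theorem}\label{t:corstruct}
Every instance of \CVA\ satisfies $\opt=\opt_{\min(n,199)}$.
\end{theorem}

\subsection{Motivating applications}\label{s:app}

In the auction application of~\cite{PSTW}, $X_i$ is the predicted score of bidder $i$, and the expected maximum is the revenue of a first-price auction. Our theorems say that the platform may shortlist bidders by their mean scores before it optimizes anything. A list of logarithmic length suffices for independent prediction errors. If the errors may be correlated, a list of constant length loses nothing. See~\cite{PSTW} for further applications in learning and genetics.

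\subsection{Related work}\label{s:rel}

The closest work is~\cite{PSTW}, whose schemes are the fastest we know of for one set with general means. It uses chaining to show that the variables with standard deviation below $\eps$ together contribute $O(\eps\sqrt{\log(1/\eps)})$. That estimate holds for every allocation. Ours are stronger because they use optimality.

With equal means, \CVA\ is equivalent to the propeller problem of Khot and Naor~\cite{KN}. They conjectured that three variables suffice. Heilman, Jagannath and Naor~\cite{HJN} proved this for $n=4$. A proof for all $n$ appeared in a recent OpenAI preprint~\cite{OAI} and was simplified by Heilman~\cite{H}. Theorem~\ref{t:corstruct} is therefore new only for unequal means, which those results do not cover, and our proof does not use them. We do take two ideas from~\cite{KN}: passing from Gaussian maxima to first moments of partitions, and merging cells to show that an extremal partition is simplicial. Lemmas~\ref{l:dual} and~\ref{l:geom}(a) adapt these ideas to general means. We claim no priority for the zero-mean correlated case of any auxiliary lemma.

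For independent centered variables, Ambrus~\cite{A} showed that two positive variances suffice to maximize $\E\max_i|X_i|$. By Theorem~\ref{t:indstruct}(c), no finite bound holds without the absolute values. Efficient approximation schemes are also known for choosing $k$ out of $n$ given random variables to maximize the expected maximum~\cite{MNPR,SS}. Our outside tools are Pr\'ekopa's theorem~\cite{P}, linear-time selection~\cite{BFPRT}, and Renegar's algorithm for polynomial systems~\cite{R}.

\section{Overview of technical results and proofs}\label{s:over}

Instead of choosing an allocation and seeing who wins, we choose the winners and fit an allocation to them. A \emph{selector} is a tuple $(g,J_1,\dots,J_m)$ on a common probability space, where $g$ is standard Gaussian in some $\R^d$ with $d\ge n$, and $J_j\in S_j$. The indices $J_j$ need not be functions of $g$. Put
\[
p_{ij}=\Pr[J_j=i],\qquad p_i=\sum_jp_{ij},\qquad
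z_i=\Pi_i\sum_j\E[g\,\one\{J_j=i\}],\qquad \lambda=\|z\|.
\]
Here $\Pi_i$ is the projection onto $\R e_i$ in the independent model, and the identity in the correlated model. The \emph{value} of the selector is $\sum_i\mu_ip_i+\lambda$. Every allocation $a$ satisfies
\begin{equation}\label{e:weak}
\obj(a)\ge\E\sum_jX_{J_j}=\sum_i\mu_ip_i+\sum_i\ip{a_i}{z_i}.
\end{equation}

\begin{lemma}\label{l:dual}
The largest value of a selector is $\opt$. An optimal selector has $\lambda>0$. Its allocation $a=z/\lambda$ is optimal and satisfies $X_{J_j}=\max_{i\in S_j}X_i$ almost surely for each $j$.
\end{lemma}

\begin{proof}
Taking $a=z/\lambda$ in \eqref{e:weak}, or $a=0$ if $\lambda=0$, shows that every value is at most $\opt$. Conversely, take an optimal $a$ and let $J_j$ be a maximizing index in $S_j$. Then \eqref{e:weak} is an equality, and by Cauchy--Schwarz the value is at least $\opt$.

Giving all the variance to one member of a set of size at least two shows that $\opt>\sum_j\max_{i\in S_j}\mu_i\ge\sum_i\mu_ip_i$. Hence an optimal selector has $\lambda>0$. For $a=z/\lambda$ the right side of \eqref{e:weak} equals $\opt$, so equality holds there. This gives the last claim.
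\end{proof}

Call two indices \emph{twins} if they belong to exactly the same sets. We may exchange two twins as labels, and in the independent model also exchange the corresponding coordinates of $g$. This preserves $\lambda$ and exchanges their numbers $p_i$. So sorting the $p_i$ in the order of the means, within each class of twins, does not decrease the value.

Among the optimal selectors, take one that minimizes the number $k$ of indices with $p_i>0$, and sort it in this way. \emph{We fix this selector and its allocation $a=z/\lambda$ in all structural arguments.} For one set we write $J=J_1$. In that case $p_1\ge\dots\ge p_k>0$, and $p_i=0$ and $a_i=0$ for $i>k$. Also $k\ge2$, because $\lambda>0$.

The next lemma says that a group of variables that wins often must have large moments $z_i$. Otherwise we could hand its wins to its two best members and decide between them with fresh noise. Set
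\[
\beta=\frac1{2\pi}\ \text{ (independent model)},\qquad \beta=\frac1\pi\ \text{ (correlated model)}.
\]

\begin{lemma}[Splitting]\label{l:split}
Let $C\subseteq S_j$ with $|C|\ge2$, and let $s=\min C$. Put $q=\sum_{i\in C}p_{ij}$ and $r=\min\{q,\,2(q-p_{sj})\}$. Then
\[
\beta r^2\le\sum_{i\in C}|z_i|^2 .
\]
\end{lemma}

\begin{proof}
Let $t$ be the second smallest index in $C$. Using an independent coin, choose an event $A\subseteq\{J_j\in C\}$ of probability $r$. Let $\zeta$ be a standard normal variable independent of everything so far. Define $J_j'=t$ on $A\cap\{\zeta<0\}$, define $J_j'=s$ on the rest of $\{J_j\in C\}$, and let $J_j'=J_j$ elsewhere. The indices selected for the other sets do not change.

Since $r/2\le q-p_{sj}$, we have
\[
\mu_s(q-r/2)+\mu_t\,r/2\ \ge\ \mu_sp_{sj}+\mu_t(q-p_{sj})\ \ge\ \sum_{i\in C}\mu_ip_{ij}.
\]
So the term $\sum_i\mu_ip_i$ does not decrease. Moreover,
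\[
\E[\zeta\,\one\{J_j'=s\}]=\frac r{\sqrt{2\pi}},\qquad
\E[\zeta\,\one\{J_j'=t\}]=-\frac r{\sqrt{2\pi}},
\]
and $\zeta$ is independent of the indices selected for the other sets.

In the correlated model, append $\zeta$ to $g$ as a new coordinate. In the independent model, replace the coordinate $g_s$ by $\zeta$. In both cases we obtain a selector with $|z_i'|=|z_i|$ for $i\notin C$, and with $\sum_{i\in C}|z_i'|^2\ge\beta r^2$. If the lemma failed, its value would exceed $\opt$.
\end{proof}

\subsection{A single set with independent variables}

The two lemmas in this subsection hold for one set in both models. For $2\le i\le k$ define
\[
\theta_i=\lambda^{-1}\,\E[(\xi_i-\xi_1)\one\{J=i\}].
\]
On $\{J=i\}$ we have $\xi_i-\xi_1\ge\mu_1-\mu_i\ge0$, so $\theta_i\ge0$. Since $\E\xi_J=\lambda$ and $\E\xi_1=0$, the $\theta_i$ sum to one. Call $i\in\{2,\dots,k\}$ \emph{good} if $\theta_i\le1/2$. At most one index in $\{2,\dots,k\}$ is not good.

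Splitting bounds the moments from below. For an upper bound we delete a variable and give its variance to the others. Log-concavity bounds the loss by about $p_i^2/\lambda$, while the gain is of order $|z_i|^2/\lambda$.

\begin{lemma}[Deletion]\label{l:del}
Every good index $i$ satisfies $|z_i|\le2p_i$.
\end{lemma}

Together the two bounds force geometric decay. List the good indices as $i_1<i_2<\cdots$. There are at least $k-2$ of them, and $\ell+1\le i_\ell\le\ell+2$. Put $Q_\ell=\sum_{u\ge\ell}p_{i_u}$, where an empty sum is zero, and put $\rho=1-\beta/4$.

\begin{lemma}\label{l:decay}
We have $Q_\ell\le(4/\beta)p_{i_\ell}$ for each good index $i_\ell$. Consequently $Q_{\ell+1}\le\rho Q_\ell$ for all $\ell$, and
\[
\sum_{i>K}p_i\le Q_{K-1}\le\rho^{K-2}\qquad(K\ge2).
\]
\end{lemma}

\begin{proof}
The first claim is clear if $Q_\ell\le2p_{i_\ell}$. Otherwise apply Lemma~\ref{l:split} to $C=\{i_u:u\ge\ell\}$, for which $r=Q_\ell$. By Lemma~\ref{l:del},
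\[
\beta Q_\ell^2\le4\sum_{u\ge\ell}p_{i_u}^2\le4p_{i_\ell}Q_\ell .
\]
The other claims follow from $Q_{\ell+1}=Q_\ell-p_{i_\ell}$ and from $p_{\ell+2}\le p_{i_\ell}$ for $\ell\le k-2$.
\end{proof}

Lemma~\ref{l:decay} leaves $O(L)$ variables, where $L$ is about $\log(1/\eps)$. A grid search over them would cost $2^{O(L^2)}$. Algorithm~\ref{a:ind} instead guesses each $\sigma_i$ only up to a factor of two. On each resulting box, $\obj$ is close to a polynomial of degree $L^{O(1)}$ in the numbers $1/\sigma_i$, and this polynomial can be maximized in time $L^{O(L)}$.

\begin{algorithm}[ht]
\caption{Independent variables (details in Appendix~\ref{s:appind})}\label{a:ind}
\begin{algorithmic}[1]
\STATE Set $L=\lceil\log_2(50/\eps)\rceil$, $\eta=2^{-L}$ and $K=\min\{n,36(L+1)\}$.
\STATE Keep the $K$ largest means, and shift, clip and round them.
\FOR{each $b\in\{1,\frac12,\dots,2\eta^2\}^K$ with $|b|\le2$}
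\STATE Build a polynomial $P_b(1/\sigma_1,\dots,1/\sigma_K)$ within $2\eta$ of $\obj$ on the box $\prod_i[b_i/2,b_i]$.
\STATE Maximize $P_b$ over the box, subject to $|\sigma|\le1$, to accuracy $\eta^2$.
\ENDFOR
\STATE Output the best allocation found, giving any unused variance to $X_1$.
\end{algorithmic}
\end{algorithm}

\subsection{A single set with correlated variables}

With correlations, the vectors $a_1,\dots,a_k$ are the vertices of a simplex centered at the origin. For $i\le k$, in either model, define
\[
M_i=\max_{j\in[k]\setminus\{i\}}X_j,\qquad h_i(t)=\Pr[X_i+t\ge M_i].
\]

\begin{lemma}\label{l:geom}
The following hold for \CVA.
\begin{enumerate}
\item[(a)] We have $\sum_{i\le k}a_i=0$, and every linear relation among $a_1,\dots,a_k$ is a multiple of this one. Also $\ip{a_i}{a_j}<0$ for distinct $i,j\le k$.
\item[(b)] For $i\le k$, we have $h_i(0)=p_i$ and $h_i'(0)=\lambda(k-1)/k$.
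\end{enumerate}
\end{lemma}

Suppose now that $a_k$ is very short. When $X_k$ wins, its lead over any given rival is typically $O(|a_k|)$. Such a near tie with two rivals at once has probability quadratic in $|a_k|$. But Lemma~\ref{l:del} says that $p_k$ is at least linear in $|a_k|$. So $a_k$ cannot be too short, and neither can $p_k$ be too small.

\begin{lemma}\label{l:lower}
For \CVA, if $k\ge200$ then $p_4\le28000\sqrt k\,p_k$.
\end{lemma}

This polynomial lower bound on $p_k/p_4$ contradicts Lemma~\ref{l:decay}, which gives Theorem~\ref{t:corstruct}. What remains is a problem in constant dimension. We express it as a polynomial program with a constant number of variables and degree $L^{O(1)}$, which gives Theorem~\ref{t:cor}.

\subsection{Multiple sets}

For several sets we replace Lemma~\ref{l:del} by a general bound: an event of probability $p$ has Gaussian moment at most $p\sqrt{2\ln(1/p)}$. Splitting then limits the number of variables at each scale of winning probability.

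\begin{lemma}\label{l:multi}
In both models there is an allocation with $\obj\ge\opt-\eps/2$ that vanishes outside a set $U$ of size $O(m^3\log^2(m/\eps))$. The set $U$ meets each class of twins in an initial segment.
\end{lemma}

There are at most $2^m$ classes of twins, so the number of candidates for $U$ does not depend on $n$. Searching through them gives Theorem~\ref{t:multi}.

\begin{thebibliography}{99}
\bibitem{A} G.~Ambrus. Extremal cross-polytopes and Gaussian vectors. arXiv:1208.5923.
\bibitem{BFPRT} M.~Blum, R.~Floyd, V.~Pratt, R.~Rivest and R.~Tarjan. Time bounds for selection. \emph{J. Comput. System Sci.} 7 (1973), 448--461.
\bibitem{H} S.~Heilman. On the propeller conjecture. arXiv:2610.32158, 2026.
\bibitem{HJN} S.~Heilman, A.~Jagannath and A.~Naor. Solution of the propeller conjecture in $\R^3$. arXiv:1112.2993.
\bibitem{KN} S.~Khot and A.~Naor. Approximate kernel clustering. FOCS 2008. arXiv:0807.4626.
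\bibitem{MNPR} A.~Mehta, U.~Nadav, A.~Psomas and A.~Rubinstein. Hitting the high notes: subset selection for maximizing expected order statistics. arXiv:2012.07935.
\bibitem{OAI} OpenAI. The Gaussian propeller bound in every dimension. Preprint, github.com/openai/math, September 2026.
\bibitem{PSTW} R.~Paes Leme, C.~Stein, Y.~Teng and P.~Worah. Allocating variance to maximize expectation. ICML 2026. arXiv:2502.18463.
\bibitem{P} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34 (1973), 335--343.
\bibitem{R} J.~Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part~I. \emph{J. Symbolic Comput.} 13 (1992), 255--299.
\bibitem{SS} D.~Segev and S.~Singla. Efficient approximation schemes for stochastic probing and selection-stopping problems. arXiv:2007.13121.
\end{thebibliography}

\appendix

\section{Details for Variance Allocation in One Set}

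\subsection{The simplex and deletion lemmas}

\begin{proof}[Proof of Lemma~\ref{l:geom}]
(a) We have $\sum_iz_i=\E g=0$. For $i<j\le k$, replace the label $j$ by $i$. This does not decrease $\sum_u\mu_up_u$, and it changes $\lambda^2$ by $2\ip{z_i}{z_j}$. It also lowers $k$, so the new selector is not optimal. Hence $\ip{z_i}{z_j}<0$. The Gram matrix of $a_1,\dots,a_k$ has zero row sums, so
\[
\Bigl|\sum_{i\le k}c_ia_i\Bigr|^2=\sum_{i<j\le k}\bigl(-\ip{a_i}{a_j}\bigr)(c_i-c_j)^2 .
\]
This vanishes only if $c$ is constant.

(b) Fix $i$, and let $j$ range over $[k]\setminus\{i\}$. A linear relation among the vectors $a_i-a_j$ is a relation among $a_1,\dots,a_k$ whose coefficients sum to zero. By (a) it is trivial. Thus $Y=(X_i-X_j)_j$ is a nondegenerate Gaussian vector. In particular $\{J=i\}=\{Y\ge0\}$ up to a null set, and $h_i(0)=p_i$.

The function $H(y)=\Pr[Y+y\ge0]$ is smooth. Put $w_j=\partial_jH(0)$. Let $P\subseteq\R^d$ be the polyhedron for which $\{Y\ge0\}=\{g\in P\}$. For $v\in\R^d$,
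\[
(2\pi)^{-d/2}\int_Pe^{-|x-v|^2/2}\,dx=\Pr[g+v\in P]=H\bigl((\ip{a_i-a_j}{v})_j\bigr).
\]
Taking gradients at $v=0$ gives $z_i=\sum_jw_j(a_i-a_j)$. Since $z_i=\lambda a_i$,
\[
\Bigl(\lambda-\sum_jw_j\Bigr)a_i+\sum_jw_ja_j=0 .
\]
By (a) these $k$ coefficients are equal. They sum to $\lambda$, so each $w_j$ equals $\lambda/k$. Finally, $h_i'(0)=\sum_jw_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:del}]
We may assume $a_i\ne0$. Put $\kappa=1$ in the independent model and $\kappa=k/(k-1)$ in the correlated model. We claim that
\[
h_i(0)=p_i,\qquad h_i'(0)=\lambda/\kappa .
\]
In the correlated model this is Lemma~\ref{l:geom}(b). In the independent model, $X_i$ has a density and is independent of $M_i$. So a tie has probability zero, and $h_i(0)=p_i$. Conditioning on $M_i$ gives
\[
\lambda\sigma_i^2=\ip{a_i}{z_i}=\E[\xi_i\one\{X_i\ge M_i\}]
=|\sigma_i|\,\E\,\phi\Bigl(\frac{M_i-\mu_i}{|\sigma_i|}\Bigr)=\sigma_i^2h_i'(0),
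\]
which proves the claim.

\emph{The loss from deleting $X_i$.} Pr\'ekopa's theorem~\cite{P} states that marginals of log-concave functions are log-concave. The set of pairs $(g,t)$ with $X_i+t\ge M_i$ is convex, so $h_i$ is log-concave. Thus $h_i(-t)\le p_i\exp(-t\lambda/(\kappa p_i))$, and
\begin{equation}\label{e:loss}
\Delta:=\E(X_i-M_i)_+=\int_0^\infty h_i(-t)\,dt\le\frac{\kappa p_i^2}{\lambda}.
\end{equation}
Let $J'=J$ when $J\ne i$. When $J=i$, let $J'\in[k]\setminus\{i\}$ attain $M_i$. Then $\E X_{J'}=\opt-\Delta$. Since $i\ne1$ we have $X_{J'}\ge X_1$, and since $\mu_{J'}\le\mu_1$ this gives $\xi_{J'}\ge\xi_1$. As $i$ is good,
\[
\lambda':=\E\xi_{J'}\ge\lambda-\E[(\xi_i-\xi_1)\one\{J=i\}]=(1-\theta_i)\lambda\ge\lambda/2 .
\]

\emph{The gain from reusing its variance.} For $j\in[k]\setminus\{i\}$, put $b_j=a_j$ in the independent model and $b_j=a_j+a_i/(k-1)$ in the correlated model. Let all other $b_j$ be zero. In both cases
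\[
\|b\|^2=1-\kappa|a_i|^2,\qquad \E\ip{b_{J'}}{g}=\lambda' .
\]
In the correlated model, the first identity uses $\sum_{j\ne i}a_j=-a_i$ and the second uses $\E\xi_i=0$. Since $\lambda'>0$, we have $b\ne0$. The allocation $b/\|b\|$ now gives
\[
\opt\ge\E\mu_{J'}+\frac{\lambda'}{\|b\|}
=\opt-\Delta+\lambda'\Bigl(\frac1{\|b\|}-1\Bigr)
\ge\opt-\Delta+\frac{\lambda\kappa|a_i|^2}{4},
\]
where we used $(1-x)^{-1/2}\ge1+x/2$. With \eqref{e:loss} this yields $|z_i|^2=\lambda^2|a_i|^2\le4p_i^2$.
\end{proof}

\subsection{Variance allocation for independent variables}\label{s:appind}

\begin{proof}[Proof of Theorem~\ref{t:indstruct}]
Here $\rho=1-1/(8\pi)\le e^{-1/(8\pi)}$.

(a) Lemma~\ref{l:split} with $C=[k]$ has $r\ge1-p_1\ge Q_1$, so $\lambda\ge Q_1/\sqrt{2\pi}$. By Lemmas~\ref{l:del} and~\ref{l:decay},
\[
|\sigma_{i_u}|\le2Q_u/\lambda\le2\sqrt{2\pi}\,\rho^{u-1}.
\]
For $\ell\ge3$, set aside the index $1$, the indices $i_1,\dots,i_{\ell-3}$, and the index in $\{2,\dots,k\}$ that is not good, if there is one. These are at most $\ell-1$ indices. Every other standard deviation is at most $2\sqrt{2\pi}\rho^{\ell-3}\le6e^{-\ell/26}$. For $\ell\le2$ the claimed bound exceeds $1$.

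(b) Let $J'=J$ if $J\le K$, and $J'=1$ otherwise. Then $\E X_{J'}\le\opt_K$. We have $\mu_J\le\mu_1$ and $(\xi_J-\xi_1)^2\le2\sum_i\xi_i^2$. By Cauchy--Schwarz and Lemma~\ref{l:decay},
\[
\opt-\opt_K\le\E[(\xi_J-\xi_1)\one\{J>K\}]\le\sqrt{2\rho^{K-2}}\le2e^{-K/51}.
\]

(c) Let $M$ be the maximum under the given allocation, and let $V=\E M$. At least two variables are identically zero, so $M\ge0$ and $\Pr[M=0]\ge2^{-K}$. Multiply all standard deviations by $\sqrt{1-\delta^2}$, and give standard deviation $\delta$ to one of the zero variables. Another variable is still zero, so the new objective is at least
\[
\sqrt{1-\delta^2}\,V+\delta\,2^{-K}/\sqrt{2\pi}.
\]
Maximizing over $\delta\in[0,1]$ gives $\opt^2\ge V^2+4^{-K}/(2\pi)$. By \eqref{e:lip} we have $V\le\opt\le1$, and the claim follows.
\end{proof}

The next two steps are shared by both single-set algorithms. Put $L=\lceil\log_2(50/\eps)\rceil\ge9$ and $\eta=2^{-L}$.

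\paragraph{Normalizing the means.}
Suppose that $K\le1/\eta$ and $\opt-\opt_K\le\eta$. Find the $K$ largest means with $O(n)$ comparisons~\cite{BFPRT}, discard the others, and subtract $\mu_1$ from those that remain. With $T=K/\eta$, raise every mean below $-T$ to $-T$. Since $(x-T)_+\le x^2/(4T)$, this increases the objective of any allocation by at most
\[
\sum_{i\le K}\E(\xi_i-\xi_1-T)_+\le\frac{2K}{4T}\le\eta .
\]
Then round each mean up to a multiple of $\eta$, which increases the objective by at most $\eta$. The \emph{normalized instance} has $\mu_1=0\ge\mu_i$, and its means have $O(L)$ bits. Restoring the discarded variables with variance zero cannot decrease the maximum. Hence an allocation with error $8\eta$ for the normalized instance has error at most $11\eta\le\eps$ for the original one.

\paragraph{Optimizing a polynomial.}
Renegar~\cite{R} proved the following. Consider $s$ polynomial equations and inequalities in $N$ real variables, of degree at most $D$ with $D\ge2$, whose coefficients are $\tau$-bit integers. Their solvability can be decided in $\tau^{O(1)}(sD)^{O(N)}$ bit operations.

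\begin{lemma}\label{l:poly}
Let such a system define a nonempty compact set $\mathcal S\subseteq[-2^\tau,2^\tau]^N$. Let $P$ be a polynomial of degree at most $D$ whose coefficients are $\tau$-bit integers over a common $\tau$-bit denominator, and let $\gamma\ge2^{-\tau}$. In time $\tau^{O(1)}(sD)^{O(N)}$ one can estimate $\max_{\mathcal S}P$ to within $\gamma$ and find a rational point $\hat x$ with the following property. Some $x\in\mathcal S$ with $P(x)\ge\max_{\mathcal S}P-\gamma$ satisfies $|\hat x_i-x_i|\le\gamma$ and $|\hat x_i|\le|x_i|$ for all $i$.
\end{lemma}

\begin{proof}
By bisection, find $t$ with $\max_{\mathcal S}P-\gamma\le t\le\max_{\mathcal S}P$, and add the constraint $P\ge t$. Bisect each coordinate in turn, keeping the system solvable, until it is confined to a closed interval of length at most $\gamma$. Let $\hat x_i$ be the point of the $i$th interval nearest to zero. This takes $(\tau ND)^{O(1)}$ calls to the decision procedure. Each call has $O(N)$ extra linear constraints, which costs a factor $N^{O(N)}$ at most. This factor is within the stated bound when $s\ge N$. If $s<N$, write each extra constraint $f\ge0$ as $f-y^2=0$ with a new variable $y$, and combine these equations into one by summing their squares.
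\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ind}]
Let $K=\min\{n,36(L+1)\}$. Then $K\le1/\eta$, and $\opt-\opt_K\le\eta$ by Theorem~\ref{t:indstruct}(b). We pass to the normalized instance.

Let $\sigma^*\ge0$ be optimal for it. The vector with entries $(1-\eta)\sigma_i^*+\eta^2$ has norm at most $1$ and lies within distance $2\eta$ of $\sigma^*$. By \eqref{e:lip}, requiring all $\sigma_i\ge\eta^2$ therefore costs at most $2\eta$. The feasible vectors that meet this requirement are covered by the boxes of Algorithm~\ref{a:ind}, and there are at most $(2L)^K$ boxes.

Fix a box $\prod_i[b_i/2,b_i]$. Let $\tilde X_i$ be $X_i$ clipped to the interval $I_i=[\mu_i-Lb_i,\mu_i+Lb_i]$. Clipping changes the expected maximum by at most $K\,\E(|Z|-L)_+\le Ke^{-L^2/2}\le\eta$. The clipped maximum lies in $[-L,L]$. So if $F_i$ is the distribution function of $\tilde X_i$, then
\begin{equation}\label{e:int}
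\E\max_i\tilde X_i=L-\int_{-L}^L\prod_{i\le K}F_i(t)\,dt .
\end{equation}
The function $F_i$ is $0$ to the left of $I_i$ and $1$ to the right of it. In the interior of $I_i$ it equals $\Phi((t-\mu_i)y_i)$, where $y_i=1/\sigma_i$, and the argument lies in $[-2L,2L]$.

Truncating the Taylor series of $\Phi$ and rounding its coefficients gives a polynomial $\Psi$ of degree $O(L^2)$, with dyadic coefficients of $L^{O(1)}$ bits, such that $|\Psi-\Phi|\le\eta^3$ on $[-2L,2L]$. Replace $\Phi$ by $\Psi$ in \eqref{e:int}, and call the result $P_b(y)$. The error introduced is at most
\[
2L\bigl((1+\eta^3)^K-1\bigr)\le4LK\eta^3\le\eta .
\]
Thus $|P_b(y)-\obj(\sigma)|\le2\eta$ on the box.

The endpoints of the intervals $I_i$ are dyadic numbers that do not depend on $\sigma$. Integrating between consecutive endpoints shows that $P_b$ is a polynomial in $y$ of degree $O(L^3)$. Its coefficients have $L^{O(1)}$ bits over a common denominator, and it can be expanded in time $L^{O(L)}$.

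Apply Lemma~\ref{l:poly} with $\gamma=\eta^2$ to $P_b$ on the set
\[
\{(\sigma,y):\ b_i/2\le\sigma_i\le b_i\ \text{ and }\ \sigma_iy_i=1\ \text{ for all }i,\quad |\sigma|^2\le1\}.
\]
There are $2K$ variables and $3K+1$ constraints, so this takes time $L^{O(L)}$. Return the vector $\hat\sigma$ from the box with the largest estimate. It is feasible, since its coordinates were rounded towards zero.

We lose $2\eta$ from the lower bound on the $\sigma_i$, and $4\eta$ from passing to $P_b$ and back. We lose $3\gamma\le\eta$ from inexact optimization, and $\gamma\sqrt K\le\eta$ from rounding. The total is at most $8\eta$. The time over all boxes is $L^{O(L)}=(1/\eps)^{O(\log\log(1/\eps))}$.
\end{proof}

\subsection{Variance allocation for correlated variables}

In this subsection $\rho=1-1/(4\pi)\le e^{-0.082}$. Cauchy--Schwarz in the direction of $z_i$ gives $|z_i|^2\le p_i$, and hence $\lambda\le1$.

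\begin{proof}[Proof of Lemma~\ref{l:lower}]
\emph{Step 1: $\lambda\ge1/100$.} Take any good index $i$. Since $X_i\ge X_1$ on $\{J=i\}$, Lemma~\ref{l:del} gives
\[
(\mu_1-\mu_i)p_i\le\ip{a_i-a_1}{z_i}\le\sqrt2\,|z_i|\le2\sqrt2\,p_i .
\]
So $\mu_1-\mu_2\le2\sqrt2$. Compare with the allocation that gives the first two variables opposite noise of variance $1/2$ each:
\[
\mu_1+\lambda\ge\opt\ge\mu_1+\sqrt2\,\E(Z-2)_+ .
\]
The claim follows because $\E(Z-2)_+=\phi(2)-2\Phi(-2)>0.008$.

\emph{Step 2: $k$ is good.} Lemma~\ref{l:decay} gives $p_k\le\rho^{k-3}\le e^{-16}$. Therefore
\[
\theta_k=\ip{a_k-a_1}{z_k}/\lambda\le100\sqrt{2p_k}<1/2 .
\]
Put $\alpha=|a_k|$, which is positive by Lemma~\ref{l:geom}(a). By Lemma~\ref{l:del},
\begin{equation}\label{e:alpha}
\lambda\alpha\le2p_k,\qquad\text{and so}\qquad\alpha\le200p_k .
\end{equation}

\emph{Step 3: all but two vectors are short.} Let $R$ be the third largest of $|a_1|,\dots,|a_k|$. We show that
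\begin{equation}\label{e:R}
\lambda R\le110\sqrt k\,\alpha .
\end{equation}
This is clear if $R\le10\alpha$, so assume $R>10\alpha$. Then $a_k$ is not among the three longest vectors. Among any three unit vectors, some pair has inner product at least $-1/2$. By Lemma~\ref{l:geom}(a), two of the three longest vectors therefore form an angle between $90^\circ$ and $120^\circ$. Call them $a_u$ and $a_v$, with $|a_u|\ge|a_v|\ge R$.

The same lemma gives $|a_i|^2=|\sum_{j\ne i}a_j|^2\le1-|a_i|^2$ for every $i\le k$. So the longest vector has squared length at most $1/2$, and the second longest has squared length at least $1/(2k)$. In particular $|a_u|\ge1/\sqrt{2k}$. Let $W$ be the area of the parallelogram spanned by $a_u-a_k$ and $a_v-a_k$. Expanding their exterior product gives
\begin{equation}\label{e:area}
W\ge\tfrac{\sqrt3}{2}|a_u||a_v|-\alpha(|a_u|+|a_v|)\ge0.6\,|a_u||a_v|\ge\frac{0.6R}{\sqrt{2k}} .
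\end{equation}

Put $Y_u=X_k-X_u$ and $Y_v=X_k-X_v$. Their joint density is at most $1/(2\pi W)$, and both are nonnegative on $\{J=k\}$. The positive numbers $-\ip{a_j}{a_k}$, for $j<k$, sum to $\alpha^2$. Using this, $\mu_k\le\min(\mu_u,\mu_v)$ and \eqref{e:alpha}, we get
\[
\E[(Y_u+Y_v)\one\{J=k\}]\le\ip{2a_k-a_u-a_v}{\lambda a_k}\le3\lambda\alpha^2\le6\alpha p_k .
\]
Markov's inequality, conditioned on $J=k$, now gives
\[
\frac{p_k}2\le\Pr[Y_u\ge0,\ Y_v\ge0,\ Y_u+Y_v\le12\alpha]\le\frac{72\alpha^2}{2\pi W}.
\]
Since $p_k\ge\lambda\alpha/2$, it follows that $\lambda W\le144\alpha/\pi$. Together with \eqref{e:area} this proves \eqref{e:R}, because $144\sqrt2/(0.6\pi)<110$.

\emph{Step 4: splitting a pair.} At most two vectors are longer than $R$, so there are $s<t\le4$ with $|a_s|,|a_t|\le R$. Lemma~\ref{l:split} with $C=\{s,t\}$ has $r=2p_t$, and gives $4p_t^2/\pi\le2\lambda^2R^2$. By \eqref{e:R} and \eqref{e:alpha},
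\[
p_4\le p_t\le\sqrt{\pi/2}\cdot110\sqrt k\cdot200\,p_k\le28000\sqrt k\,p_k . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:corstruct}]
Suppose $k\ge200$. Since $i_3\ge4$, Lemma~\ref{l:decay} gives
\[
p_k\le Q_{k-2}\le\rho^{k-5}Q_3\le4\pi\rho^{k-5}p_4 .
\]
Combining this with Lemma~\ref{l:lower} and $28000\cdot4\pi<e^{12.8}$, we obtain
\[
1\le\sqrt k\,e^{12.8-0.082(k-5)} .
\]
The right side decreases for $k\ge200$. At $k=200$ it is less than $e^{2.7+12.8-15.99}<1$, a contradiction. So $J\le\min(n,199)$ almost surely, and $\opt=\E X_J\le\opt_{\min(n,199)}$. The reverse inequality is immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cor}]
By Theorem~\ref{t:corstruct} we may pass to the normalized instance with $K=\min(n,199)$. Now let $a$ range over all allocations with $a_i\in\R^K$. Define
\[
f_i(a,x)=\mu_i+\ip{a_i-a_1}{x},\qquad f(a,x)=\max_{i\le K}f_i(a,x).
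\]
Then $\obj(a)=\E f(a,g)$ and $0\le f(a,x)\le\sqrt2|x|$.

Let $B=[-L,L]^K$. By Cauchy--Schwarz, $\E[f(a,g)\one\{g\notin B\}]\le\sqrt2Ke^{-L^2/4}\le\eta$. Take a Taylor polynomial of the standard Gaussian density on $\R^K$, round its coefficients, and add a small positive constant. This gives a polynomial $\Psi$ that is nonnegative on $B$ and within $\eta/(2KL(2L)^K)$ of the density there. It has degree $O(L^2)$ and dyadic coefficients of $L^{O(1)}$ bits. Since $f\le2KL$ on $B$, the function
\[
G(a)=\int_Bf(a,x)\Psi(x)\,dx
\]
satisfies $|G(a)-\obj(a)|\le2\eta$ for every allocation $a$.

We remove the maximum from the integrand by making a triangulation part of the solution. Let $N_0=2^{3K(K+1)}$. A \emph{packing} is a family of possibly degenerate simplices $T_{i\ell}$, for $i\le K$ and $\ell\le N_0$, that meets two conditions.
\begin{itemize}
\item Each simplex is given by vertices $v_0,\dots,v_K\in B$ with $\det(v_1-v_0,\dots,v_K-v_0)\ge0$.
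\item Each pair of simplices comes with a unit vector $u$ and a number $c\in[-KL,KL]$, such that $\ip uv\le c$ for all vertices $v$ of the first and $\ip uv\ge c$ for all vertices $v$ of the second.
\end{itemize}
The pairs of an allocation and a packing form a compact set $\mathcal S$. It is defined by a constant number of constraints of constant degree in a constant number of variables. On $\mathcal S$ consider
\[
P=\sum_{i,\ell}\int_{T_{i\ell}}f_i(a,x)\Psi(x)\,dx .
\]
Parametrize each $T_{i\ell}$ by the standard simplex; the Jacobian is the determinant above. This shows that $P$ is a polynomial of degree $O(L^2)$ in $a$ and the vertices. It can be written down in time $L^{O(1)}$.

We claim that, for fixed $a$, the maximum of $P$ over packings is $G(a)$. The simplices of a packing overlap only in null sets. Since $f_i\le f$, and $f$ and $\Psi$ are nonnegative on $B$, we get $P\le G(a)$.

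For equality, discard repetitions among the affine functions $f_i(a,\cdot)$. The polytopes $\{x\in B:f_i=f\}$ then cover $B$ and have disjoint interiors. Each has at most $3K$ facets, hence at most $2^{3K}$ vertices. So each full-dimensional one has a triangulation with at most $N_0$ simplices. Full-dimensional simplices with disjoint interiors are weakly separated by a hyperplane. Fill the unused places with the one-point simplex at a corner of $B$, which is weakly separated from every subset of $B$. This packing has $P=G(a)$.

Apply Lemma~\ref{l:poly} to $P$ and $\mathcal S$ with $\gamma=\eta^2$. This takes time $L^{O(1)}$. It returns a rational allocation $\hat a$ within distance $K\gamma\le\eta$ of an allocation $a$ with $G(a)\ge\max G-\gamma$. By \eqref{e:lip}, the error of $\hat a$ is at most $4\eta+\gamma+\eta\le8\eta$. We output its Gram matrix, with the unused variance added to $\Sigma_{11}$.
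\end{proof}

\section{Details for Variance Allocation in Multiple Subsets}

\begin{proof}[Proof of Lemma~\ref{l:multi}]
Let $A$ be an event of probability $p>0$ and let $u$ be a unit vector. By Jensen's inequality, $\exp(t\,\E[\ip ug\mid A])\le e^{t^2/2}/p$ for all $t>0$. Optimizing over $t$ and $u$ gives
\[
|\E[g\one_A]|\le p\sqrt{2\ln(1/p)}\le p\sqrt{2\ln(e/p)} .
\]
The last expression is increasing on $(0,1]$.

Say that $i$ has \emph{level} $\ell\ge0$ if $\max_jp_{ij}\in(2^{-\ell-1},2^{-\ell}]$. An index with no level has $z_i=0$. For an index of level $\ell$, summing the bound above over the $m$ sets gives
\begin{equation}\label{e:level}
|z_i|^2\le2(\ell+1)m^24^{-\ell}.
\end{equation}
Fix $j$ and $\ell$. Let $C$ consist of the indices $i$ of level $\ell$ with $p_{ij}>2^{-\ell-1}$, and let $N=|C|$. If $N\ge2$, then Lemma~\ref{l:split} applies with $r\ge(N-1)2^{-\ell-1}\ge N2^{-\ell-2}$. By \eqref{e:level},
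\[
\frac{N^24^{-\ell}}{32\pi}\le2N(\ell+1)m^24^{-\ell}.
\]
So $N\le64\pi(\ell+1)m^2$, which also holds if $N\le1$. Summing over $j$, at most $64\pi(\ell+1)m^3$ indices have level $\ell$.

Choose an integer $\ell_0=O(\log(m/\eps))$ with $128\pi m^5\sum_{\ell\ge\ell_0}(\ell+1)^24^{-\ell}\le\eps^2/4$, and put $U=\{i:p_i>2^{-\ell_0}\}$. Our selector is sorted, so $U$ meets each class of twins in an initial segment. Every index in $U$ has level less than $\ell_0+\log_2m$. Hence $|U|=O(m^3\log^2(m/\eps))$.

An index outside $U$ has level at least $\ell_0$, or no level. Thus $\sum_{i\notin U}|z_i|^2\le\eps^2/4$. Let $z_U$ agree with $z$ on $U$ and vanish elsewhere, so that $\|z_U\|\ge\lambda-\eps/2$. By \eqref{e:weak}, the allocation $z_U/\|z_U\|$ has objective at least $\opt-\eps/2$. If $z_U=0$, the zero allocation does.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:multi}]
Let $K=O(m^3\log^2(m/\eps))$ be the bound on $|U|$ from Lemma~\ref{l:multi}. Compute the classes of twins and sort each one by mean. A candidate for $U$ is determined by how many indices it takes from each class, so there are at most $(2^m+1)^K$ candidates.

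For a given $U$ we may take the vectors $a_i$, $i\in U$, in $\R^U$. Try all allocations of the relevant model whose entries are multiples of $1/\lceil4mK/\eps\rceil$. There are $(mK/\eps)^{O(K^2)}$ of them. Rounding the entries of any allocation on $U$ towards zero gives such a grid point, and by \eqref{e:lip} it costs at most $\eps/4$.

To evaluate a grid point, note that for each $j$ the function
\[
x\mapsto\max_{i\in S_j}(\mu_i+\ip{a_i}{x})-\max_{i\in S_j}\mu_i
\]
is $1$-Lipschitz on $\R^U$ and vanishes at the origin. Its Gaussian mean can therefore be computed to within $\eps/(8m)$ from its values on a product grid of $(mK/\eps)^{O(K)}$ points. This estimates $\obj$ to within $\eps/8$.

The allocation with the best estimate has error at most $\eps/2+\eps/4+2\cdot\eps/8=\eps$. Spending the unused budget adds at most one positive variance. The running time is $\exp(O(mK+K^2\log(mK/\eps)))=\exp(O(m^6\log^5(m/\eps)))$ times a polynomial in the input length.
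\end{proof}

\end{document}
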